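# How Many Fisher Directions Does L1-PCA of Whitened Data Find?

Claude

*Autonomous unpublished manuscript*

***Abstract*—L1-norm principal component analysis (L1-PCA) of whitened data is known to perform two-class linear discriminant analysis (LDA) without labels. With more classes, several components are extracted in turn, and this work determines how many of them are guaranteed to lie in Fisher's subspace. For $c$ equiprobable Gaussian classes with common covariance and affinely independent means, the number is of exact order $1+c/\sqrt{1+\lambda}$, where $\lambda$ is the largest Fisher ratio. The guarantee thus shrinks as the separation grows. For large $\lambda$, the leading constant lies between $1$ and $\sqrt{\pi/2}$. The first component is special: all its local maxima lie in Fisher's subspace if no prior exceeds $1/2$, and this threshold is sharp. Finally, adding one scalar offset to the criterion recovers the whole subspace for all priors, means and separations.**

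***Index Terms*—Deflation, ellipsoid fitting, Fisher's subspace, L1-norm, principal component analysis.**

## I. Introduction

When there are $c$ classes, LDA returns a subspace of dimension at most $c-1$, called Fisher's subspace. If the classes are Gaussian with a common covariance, this subspace carries all the information about the labels, and its complement is pure noise.

Martín-Clemente and Zarzoso [1] showed that L1-PCA [2], [3], applied after whitening, can find the two-class discriminant without labels. For more classes, they examined the limits of very small and very large within-class dispersion. They supported the intermediate regime by experiments in which up to 29 directions are extracted one after another. This raises a question: *how many of these directions actually belong to Fisher's subspace?*

Earlier theory does not answer it. The results on kurtosis and skewness in [4], [5] identify the discriminant of two classes. So does the analysis in [6] of a Max-Cut program equivalent to whitened L1-PCA, whose multiclass extension uses a different criterion. For several classes, results are available for spectral methods [7]–[9], where symmetry prevents an eigenvector from mixing signal and noise unless eigenvalues coincide. They are also available for the entropy index, which varies monotonically as signal is replaced by Gaussian noise [10], [11]. The L1 criterion has neither property. To our knowledge, no previous work bounds the number of its components that lie in Fisher's subspace.

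We determine this number up to constant factors. The low-dispersion analysis of [1] suggests that a large separation should help, but for this question the reverse holds. Each extracted component can leave one more class at the origin of the remaining space, and the criterion then gains by adding noise that moves such classes away from zero. We prove that, in the early steps, this can happen only to projections whose within-class spread is already very small.

Section II fixes the model, and Section III counts the exact components. Section IV introduces the offset criterion. Worked examples appear in Section V and conclusions in Section VI. Three lemmas are proved in the Appendix.

Vectors and matrices are set in boldface. Throughout, $Z$ is a standard Gaussian variable, $\Phi$ is its distribution function, and $\kappa=\mathrm E|Z|=\sqrt{2/\pi}$.

## II. Background

### A. Assumptions

The observation $\boldsymbol x\in\mathbb R^p$ follows the mixture $\sum_{i=1}^c\pi_i\mathcal N(\boldsymbol\mu_i,\boldsymbol V)$, with $\pi_i>0$ and $\boldsymbol V$ positive definite. As in [1], the analysis concerns the distribution rather than a finite sample. The data are centered and whitened:

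$$\sum_i\pi_i\boldsymbol\mu_i=\boldsymbol 0,\qquad \boldsymbol V+\boldsymbol S_B=\boldsymbol I,\qquad \boldsymbol S_B=\sum_i\pi_i\boldsymbol\mu_i\boldsymbol\mu_i^\intercal .$$

Fisher's subspace is then $\mathcal F=\mathrm{span}\{\boldsymbol\mu_i\}$. Its dimension $k\ge1$ equals $c-1$ exactly when the means are affinely independent. The *separation* $\lambda$ is the largest value of the Fisher ratio $\boldsymbol w^\intercal\boldsymbol S_B\boldsymbol w/\boldsymbol w^\intercal\boldsymbol V\boldsymbol w$.

### B. L1-PCA by Deflation

Let $J(\boldsymbol w)=\mathrm E|\boldsymbol w^\intercal\boldsymbol x|$. A sequence $\boldsymbol w_1,\boldsymbol w_2,\dots$ is *greedy* if each $\boldsymbol w_j$ maximizes $J$ over the unit vectors orthogonal to its predecessors. A component is *exact* if it lies in $\mathcal F$. Every unit vector orthogonal to $\mathcal F$ has $J=\kappa$.

Suppose that $j-1$ components are exact. Projecting the data onto their orthogonal complement $\mathcal U$ gives another whitened mixture. Its Fisher subspace is $\mathcal F\cap\mathcal U$, of dimension $k-j+1$.

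### C. The Criterion in Terms of the Projected Means

Equip $\mathbb R^c$ with the inner product $\langle\boldsymbol m,\boldsymbol h\rangle=\sum_i\pi_im_ih_i$ and its norm $\|\cdot\|$. Define $\boldsymbol L\boldsymbol w=(\boldsymbol\mu_i^\intercal\boldsymbol w)_{i=1}^c$. This map vanishes on $\mathcal F^\perp$ and sends $\mathcal F$ bijectively onto a $k$-dimensional space $\mathcal M$.

For a unit vector $\boldsymbol w$, class $i$ projects to $\mathcal N(m_i,\sigma^2)$, where

$$\boldsymbol m=\boldsymbol L\boldsymbol w,\qquad \sigma^2=\boldsymbol w^\intercal\boldsymbol V\boldsymbol w=1-\|\boldsymbol m\|^2\ge\frac1{1+\lambda}.\tag{1}$$

Put $\boldsymbol t=\boldsymbol m/\sigma$. Then $\tau=\|\boldsymbol t\|^2$ is the Fisher ratio of $\boldsymbol w$, $\sigma^2=1/(1+\tau)$, and

$$J(\boldsymbol w)=F(\boldsymbol t)\stackrel{\rm def}=\frac{\sum_i\pi_iG(t_i)}{\sqrt{1+\|\boldsymbol t\|^2}},\qquad G(t)=\mathrm E|t+Z|.\tag{2}$$

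For $s\ge0$, define

$$u(s)=e^{-s/2},\qquad R(s)=\int_0^1e^{-z^2s/2}\,dz .$$

Note that $R(s)<\sqrt{\pi/(2s)}$. With $u$ and $R$ evaluated at $s=t^2$, we have

$$G=\kappa(u+t^2R),\qquad G'=\kappa tR,\qquad G''=\kappa u.\tag{3}$$

If $\boldsymbol w\notin\mathcal F$, its component in $\mathcal F$ can be perturbed freely, because the unit norm can be restored by rescaling its component in $\mathcal F^\perp$. This gives a fact used repeatedly below.

*Observation 1:* If $\boldsymbol w\notin\mathcal F$ locally maximizes $J$ on the unit sphere, then $\boldsymbol t$ is an unconstrained local maximizer of $F$ on $\mathcal M$.

## III. The Number of Exact Components

Consider all mixtures, in any dimension, of $c$ equiprobable classes with affinely independent means and separation $\lambda$. Let $q(c,\lambda)$ be the largest $q\le c-1$ such that the first $q$ components of every greedy sequence are exact, for every such mixture.

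*Theorem 1:* For all $c\ge2$ and $\lambda>0$,

$$\max\Big\{1,\ \frac{c}{35\sqrt{1+\lambda}}-1\Big\}\ \le\ q(c,\lambda)\ \le\ \max\Big\{160,\ \frac{40\,c}{\sqrt{1+\lambda}}\Big\}.\tag{4}$$

Moreover, as $\lambda\to\infty$,

$$\frac{1-o(1)}{\sqrt\lambda}\le\liminf_{c\to\infty}\frac{q(c,\lambda)}c\le\limsup_{c\to\infty}\frac{q(c,\lambda)}c\le\frac{\sqrt{\pi/2}}{\sqrt\lambda}.\tag{5}$$

The proof occupies the rest of this section. The results behind the lower bounds also cover unequal priors, dependent means and local maximizers.

### A. Why Noise Can Increase the Criterion

Suppose that classes of total prior $\epsilon$ project onto the origin. Noise of small amplitude $\sigma$ raises their contribution to $J$ by $\kappa\epsilon\sigma$, while the unit-variance constraint costs the other classes only about $\sigma^2/2$. The criterion therefore prefers $\sigma\approx\kappa\epsilon$. If the classes are tighter than this, it can draw the missing noise from $\mathcal F^\perp$. The following lemma, proved in Appendix A, makes the optimum precise.

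*Lemma 1:* Let $\mathcal I$ be a set of classes with total prior $\epsilon\in(0,2/3)$. There is $\theta_\epsilon>0$ such that, among all $\boldsymbol t\in\mathbb R^c$ vanishing on $\mathcal I$, the maximizers of $F$ are exactly those with $|t_i|=\theta_\epsilon$ for all $i\notin\mathcal I$. Along the ray through a maximizer, $F$ increases strictly up to that point, has negative second derivative there, and then decreases strictly. The optimal ratio $\tau_\epsilon=(1-\epsilon)\theta_\epsilon^2$ satisfies $\tau_\epsilon<\pi/(2\epsilon^2)$, and $\tau_\epsilon>1$ if $\epsilon\le1/3$.

### B. The First Component

Noise is never useful if signal directions can imitate it in all classes at once. This is possible when the means lie on a centered, possibly degenerate, ellipsoid.

*Theorem 2:* Suppose that $\boldsymbol\mu_i^\intercal\boldsymbol A\boldsymbol\mu_i=1$ for all $i$ and some positive semidefinite $\boldsymbol A$. Then every local maximizer of $J$ on the unit sphere is exact. The hypothesis holds whenever the means are affinely independent and $\max_i\pi_i\le1/2$.

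*Proof:* We adapt the probabilistic proof of the strong maximum principle. Write $\boldsymbol A=\sum_l\boldsymbol a_l\boldsymbol a_l^\intercal$ and $\boldsymbol h_l=\boldsymbol L\boldsymbol a_l$, so that $\sum_l(\boldsymbol h_l)_i^2=1$ for each $i$. Define

$$H(\boldsymbol m,v)=\sum_i\pi_i\mathrm E|m_i+\sqrt vZ|=\sqrt{\|\boldsymbol m\|^2+v}\;F(\boldsymbol m/\sqrt v).$$

Let $\boldsymbol w\notin\mathcal F$ be a local maximizer with value $M>0$. By Observation 1, $H(\boldsymbol m',v)\le M\sqrt{\|\boldsymbol m'\|^2+v}$ on a compact neighborhood of $(\boldsymbol m,\sigma^2)$ in $\mathcal M\times(0,\infty)$.

Take independent standard Brownian motions $W_l$ and set

$$\boldsymbol m(s)=\boldsymbol m+\sum_lW_l(s)\boldsymbol h_l,\qquad v(s)=\sigma^2-s.$$

Each coordinate of $\boldsymbol m(s)-\boldsymbol m$ is a standard Brownian motion. Hence both $H(\boldsymbol m(s),v(s))$ and $Y(s)=\|\boldsymbol m(s)\|^2+v(s)$ are martingales, with $Y(0)=1$. Let $T>0$ be the exit time from the neighborhood, which is bounded. Optional stopping gives

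$$M=\mathrm E\,H(\boldsymbol m(T),v(T))\le M\,\mathrm E\sqrt{Y(T)}\le M\sqrt{\mathrm EY(T)}=M.$$

Thus $Y(T)=1$ almost surely, and $Y$ is constant on $[0,T]$. Its quadratic variation $4\int_0^T\sum_l\langle\boldsymbol m(s),\boldsymbol h_l\rangle^2ds$ must then vanish. This is impossible, since $\langle\boldsymbol m(s),\boldsymbol h_l\rangle$ is a nondegenerate Brownian motion whenever $\boldsymbol h_l\ne\boldsymbol0$.

For the last claim, $\max_i\pi_i\le1/2$ means that the priors are the side lengths of a closed, possibly flat, polygon. So there are angles $\varphi_i$ with $\sum_i\pi_i\cos\varphi_i=\sum_i\pi_i\sin\varphi_i=0$. Under affine independence, $\mathcal M$ contains every vector with zero weighted mean. We can therefore solve $\boldsymbol L\boldsymbol a_1=(\cos\varphi_i)_i$ and $\boldsymbol L\boldsymbol a_2=(\sin\varphi_i)_i$, and take $\boldsymbol A=\boldsymbol a_1\boldsymbol a_1^\intercal+\boldsymbol a_2\boldsymbol a_2^\intercal$. ∎

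The polygon step is the balance condition of Ledermann and of Delorme and Poljak, whose relation to ellipsoid fitting is explained in [12]. Section V-B shows that $1/2$ cannot be increased in Theorem 2.

### C. The Later Components

Deflation may destroy the ellipsoid. The next result needs no assumption on the means.

*Theorem 3:* Let $\epsilon$ be the sum of the $c-k$ largest priors, and let $\boldsymbol w\notin\mathcal F$ locally maximize $J$ on the unit sphere. Then $\sigma^2\le35\epsilon$. If also $J(\boldsymbol w)\ge\kappa$, then

$$\sigma\le C(\epsilon)\,\epsilon,\tag{6}$$

where $C$ is a universal function with $C\le35$ and $C(\epsilon)\to1$ as $\epsilon\to0$.

The proof has two halves. Second-order optimality allows only a few classes near the origin. The following inequality, proved in Appendix B, requires those classes to have substantial prior.

*Lemma 2:* Let $S\ge0$ be a random variable with finitely many values and mean $\tau>0$. Put $a=\mathrm E\,u(S)$ and $s_0=2\ln(1/a)$, and suppose that

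$$\mathrm E\{SR(S)\}=a\tau,\qquad \mathrm E\{Su(S)\}\le\frac{a\tau}{1+\tau}.\tag{7}$$

Then $P(S<s_0)\ge a\,\max\{1/35,\ 1-1/s_0\}$.

*Proof of Theorem 3:* Let $M=J(\boldsymbol w)$. By Observation 1, the function

$$\Psi(\boldsymbol t')=\sum_i\pi_iG(t_i')-M\sqrt{1+\|\boldsymbol t'\|^2}$$

has a local maximum on $\mathcal M$ at $\boldsymbol t$, with value zero.

Suppose first that $\boldsymbol t=\boldsymbol0$, so that $M=\kappa$. As in the usual rounding argument of discrepancy theory [13], take a vertex $\boldsymbol h$ of $\mathcal M\cap[-1,1]^c$. At least $k$ of its entries are $\pm1$, so $\|\boldsymbol h\|^2\ge1-\epsilon$. Also $\sum_i\pi_ih_i^4\le\|\boldsymbol h\|^2$. Taylor expansion gives

$$\Psi(z\boldsymbol h)=\frac{\kappa z^4}{24}\Big(3\|\boldsymbol h\|^4-\sum_i\pi_ih_i^4\Big)+O(z^6).$$

A local maximum therefore requires $\epsilon\ge2/3$, and the claims hold with $C(\epsilon)=35$.

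Now let $\boldsymbol t\ne\boldsymbol0$. Let $S$ equal $t_i^2$ with probability $\pi_i$, and define $a$ and $s_0$ as in Lemma 2. By (3), the vanishing of $\Psi$ and of its radial derivative read

$$\kappa\,(a+\mathrm E\{SR(S)\})=M/\sigma,\qquad \kappa\,\mathrm E\{SR(S)\}=M\sigma\tau .$$

Since $1/\sigma-\sigma\tau=\sigma$, subtraction gives

$$M\sigma=\kappa a,\tag{8}$$

and the first condition in (7) follows. The Hessian of $\Psi$ at $\boldsymbol t$ is $\kappa Q$, where

$$Q(\boldsymbol h)=\sum_i\pi_i\big(u(t_i^2)-a\big)h_i^2+\frac{a\,\langle\boldsymbol t,\boldsymbol h\rangle^2}{1+\tau}.\tag{9}$$

We have $Q\le0$ on $\mathcal M$, and $Q(\boldsymbol t)\le0$ is the second condition in (7).

Let $\mathcal I=\{i:u(t_i^2)>a\}$. If $|\mathcal I|>c-k$, some nonzero $\boldsymbol h\in\mathcal M$ is supported on $\mathcal I$, and then $Q(\boldsymbol h)>0$. Hence $|\mathcal I|\le c-k$ and $P(S<s_0)\le\epsilon$.

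Lemma 2 now gives $a\le35\epsilon$. For $\epsilon\le1/60$, its second bound improves this to

$$a\le\epsilon\Big(1-\frac1{2\ln(1/(35\epsilon))}\Big)^{-1}.$$

Since $G\ge\kappa$, we always have $M\ge\kappa\sigma$, so (8) yields $\sigma^2\le a$. If $M\ge\kappa$, it yields $\sigma\le a$. ∎

*Corollary 1:* Suppose that $\boldsymbol w_j$, with $j\le k$, is the first inexact component of a greedy sequence. Let $\epsilon_j$ be the sum of the $c-k+j-1$ largest priors. Then

$$C(\epsilon_j)\,\epsilon_j\ge1/\sqrt{1+\lambda}.$$

The same holds if the components are only local maximizers, provided that $J(\boldsymbol w_j)\ge\kappa$.

*Proof:* The space $\mathcal F^\perp$ is nonzero and orthogonal to the earlier components, so a global maximizer has $J(\boldsymbol w_j)\ge\kappa$. Apply (6) to the deflated mixture and use (1). ∎

### D. Mixtures That Attain the Bound

Call an $N\times n$ matrix with entries $\pm1$ *rigid* if it has the following properties:

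- its columns are orthogonal and each sums to zero;
- the only vectors with entries $\pm1$ in its column space are the columns and their negatives.

*Theorem 4:* Suppose that a rigid $N\times n$ matrix exists. Let $1\le r<n$, $c=N+r$, $\epsilon=r/c\le1/3$ and $\lambda>\tau_\epsilon$. There is a mixture in $\mathbb R^c$ of $c$ equiprobable classes, with affinely independent means and separation $\lambda$, for which every greedy sequence satisfies

$$\sum_{j=1}^{r+1}\mathrm{dist}(\boldsymbol w_j,\mathcal F)^2\ \ge\ \frac{\lambda-\tau_\epsilon}{2\lambda(1+\tau_\epsilon)}.\tag{10}$$

In particular, $q(c,\lambda)\le r$. The bound also holds if $r+1$ orthonormal vectors are chosen jointly to maximize $\sum_jJ(\boldsymbol w_j)$.

*Proof:* *1) Construction.* Let $\mathcal I$ consist of the last $r$ classes. Pad the columns of the rigid matrix with zeros on $\mathcal I$ and normalize them, obtaining orthonormal vectors $\boldsymbol b_1,\dots,\boldsymbol b_n$. Split $(\mathbb R^c,\langle\cdot,\cdot\rangle)$ into four orthogonal subspaces:

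- $\mathcal M_0$ consists of the constant vectors.
- $\mathcal M_1$ is spanned by the $\boldsymbol b_j$.
- $\mathcal M_2$ completes $\mathcal M_1$ to the space of zero-sum vectors vanishing on $\mathcal I$.
- $\mathcal M_3$ is the remainder, of dimension $r$.

Let $\boldsymbol P_l$ be the projector onto $\mathcal M_l$. Identify the data space isometrically with this $\mathbb R^c$, and set

$$\boldsymbol L_\eta=\rho\boldsymbol P_1+\xi\boldsymbol P_2+\eta\boldsymbol P_3,\qquad\rho^2=\frac\lambda{1+\lambda},\qquad0\le\eta<\xi<\rho .$$

The relations $\boldsymbol\mu_i^\intercal\boldsymbol w=(\boldsymbol L_\eta\boldsymbol w)_i$ and $\boldsymbol V=\boldsymbol I-\boldsymbol L_\eta^2$ define a whitened mixture with separation $\lambda$. Call its criterion $J_\eta$. For $\eta>0$, the means are affinely independent and $\mathcal F=\mathcal M_0^\perp$.

*2) The limit problem.* Let $\eta=0$ and $\rho_\epsilon^2=\tau_\epsilon/(1+\tau_\epsilon)$. All projected means now vanish on $\mathcal I$. So $J_0$ is at most the maximum in Lemma 1. Equality holds exactly when $\boldsymbol L_0\boldsymbol w=\rho_\epsilon\boldsymbol b$ for a unit vector $\boldsymbol b\in\mathcal M_1\oplus\mathcal M_2$ whose entries outside $\mathcal I$ have equal modulus.

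There are finitely many such $\boldsymbol b$. Fix $\xi$ below every nonzero value of $\rho_\epsilon\|\boldsymbol P_2\boldsymbol b\|$. Since $\|\boldsymbol P_2\boldsymbol L_0\boldsymbol w\|\le\xi$, equality forces $\boldsymbol b\in\mathcal M_1$, and rigidity gives $\boldsymbol b=\pm\boldsymbol b_j$. The global maximizers of $J_0$ are therefore the vectors

$$\pm\alpha\boldsymbol b_j+\boldsymbol z,\qquad\boldsymbol z\in\mathcal M_0\oplus\mathcal M_3,\qquad\|\boldsymbol z\|^2=1-\alpha^2,$$

where $\alpha=\rho_\epsilon/\rho$. From $1<\tau_\epsilon<\lambda$ we get $1/2<\alpha^2<1$.

Two maximizers are thus orthogonal exactly when their indices $j$ differ and their parts $\boldsymbol z$ are orthogonal. Since $n\ge r+1=\dim(\mathcal M_0\oplus\mathcal M_3)$, any orthogonal family of at most $r$ maximizers can be extended. Hence the first $r+1$ terms of a greedy sequence are all global maximizers, and so are the members of a jointly optimal family. Their parts $\boldsymbol z$ form an orthogonal basis of $\mathcal M_0\oplus\mathcal M_3$, which gives

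$$\sum_{j=1}^{r+1}\|\boldsymbol P_0\boldsymbol w_j\|^2=1-\alpha^2=\frac{\lambda-\tau_\epsilon}{\lambda(1+\tau_\epsilon)}.\tag{11}$$

*3) Passage to $\eta>0$.* As $\eta\to0$, $J_\eta\to J_0$ uniformly on the sphere. Limits of jointly optimal families are therefore jointly optimal. Limits of greedy sequences are greedy too, because a unit vector orthogonal to the first $j-1$ limiting components is a limit of unit vectors feasible at step $j$. By compactness and (11), inequality (10) holds for all small $\eta>0$. ∎

Rigid matrices exist in enough sizes, as shown in Appendix C.

*Lemma 3:* A rigid $N\times n$ matrix exists in each of these cases:

a) $n-1$ is an odd prime and $N=4n$;

b) $n\ge16$ is a power of two and $N\ge9n$ is a multiple of $n/4$.

### E. Proof of Theorem 1

*Lower bounds.* Theorem 2 gives $q\ge1$. In Corollary 1 we have $\epsilon_j=j/c$. A first inexact index $j\le c-1$ therefore satisfies $j\ge c/(35\sqrt{1+\lambda})$. Since $C(\epsilon)\to1$, it also satisfies $j/c\ge(1-o(1))/\sqrt\lambda$ as $\lambda\to\infty$, uniformly in $c$.

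*Upper bound in (4).* Let $n$ be the least power of two that is at least $\max\{16,2c/\sqrt{1+\lambda}\}$. It suffices to prove $q\le10n$, which is trivial if $c\le10n$. Otherwise $\sqrt{1+\lambda}>20$. Choose an integer $r\in[3n/4,n)$ such that $n/4$ divides $c-r$. Then

$$\frac3{2\sqrt{1+\lambda}}\le\epsilon=\frac rc<\frac1{10},\qquad\tau_\epsilon<\frac{2\pi}9(1+\lambda)<\lambda .$$

Lemma 3b and Theorem 4 give $q\le r<n$.

*Upper bound in (5).* Fix $\lambda\ge40$, so that $\epsilon_0=\sqrt{\pi/(2\lambda)}<1/5$. Let $n-1$ be the largest prime with $4n\le(1-\epsilon_0)c$, and put $r=c-4n$. Then $r/c\ge\epsilon_0$, so $\tau_{r/c}<\lambda$. By the prime number theorem, $r/c\to\epsilon_0$ and $n/c\to(1-\epsilon_0)/4>\epsilon_0$. For large $c$, Lemma 3a and Theorem 4 give $q\le r$. ∎

## IV. Recovering the Whole Subspace

### A. The Offset Criterion

The failure above comes from holding the corner of the absolute value at the origin. We let the corner move, and subtract the value that Gaussian data would give:

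$$D(\boldsymbol w,b)=\mathrm E|\boldsymbol w^\intercal\boldsymbol x-b|-G(b),\qquad\|\boldsymbol w\|_2=1,\quad b\in\mathbb R .$$

Measuring departure from Gaussianity is a classical idea in projection pursuit [10]. Subspace guarantees are known for entropy [11] and for the Wasserstein distance [14]. The next theorem shows that one extra scalar suffices for L1-PCA.

*Theorem 5:* For every mixture of Section II-A, $D$ attains a positive maximum, and every local maximizer with $D>0$ has $\boldsymbol w\in\mathcal F$. Consequently, deflation with any such local maximizers produces an orthonormal basis of $\mathcal F$ in exactly $k$ steps, after which $D$ vanishes identically.

*Proof:* A zero-mean, unit-variance variable $y$ satisfies

$$0\le\mathrm E|y-b|-|b|\le\sqrt{1+b^2}-|b|,\qquad\int_{\mathbb R}\big(\mathrm E|y-b|-|b|\big)\,db=1 .$$

Hence $D\to0$ uniformly as $|b|\to\infty$, and $\int D(\boldsymbol w,b)\,db=0$. For $\boldsymbol w\in\mathcal F$ we have $\sigma<1$, so the projection has lighter tails than $Z$. As $D_{bb}$ is twice the difference of their densities, $D(\boldsymbol w,\cdot)$ is not identically zero. It is therefore positive somewhere, and the maximum is attained.

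Let $(\boldsymbol w,b)$ be a local maximizer with $\boldsymbol w\notin\mathcal F$. As in Observation 1, the function

$$K(z,b')=H\big(z\boldsymbol m-b'\boldsymbol1,\ 1-z^2\|\boldsymbol m\|^2\big)-G(b')$$

has an unconstrained local maximum at $(1,b)$. The expression $H(\boldsymbol m-b\boldsymbol1,v)$ is homogeneous of degree one in $(\boldsymbol m,\sqrt v,b)$. It also satisfies the heat equation $2\partial_v=\partial_b^2$. Euler's identity, together with $G=bG'+G''$ from (3), gives

$$zK_z=K-bK_b-K_{bb}.$$

At the local maximum $K_z=K_b=0$, so $D(\boldsymbol w,b)=K_{bb}\le0$. The claim about deflation follows by induction using Section II-B. ∎

For two classes, Theorem 5 yields Fisher's direction at every prior and separation. This resolves, for a common covariance, the limitation to fairly balanced classes reported in [1].

### B. Algorithm

The iteration of [2] needs one additional step:

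1) $\chi\leftarrow\mathrm{sign}(\boldsymbol w^\intercal\boldsymbol x-b)$.
2) $\boldsymbol w\leftarrow\mathrm E\{\chi\boldsymbol x\}/\|\mathrm E\{\chi\boldsymbol x\}\|_2$.
3) $b\leftarrow\Phi^{-1}\big(P(\chi=-1)\big)$.

Since $G'=2\Phi-1$, each step maximizes $\mathrm E\{\chi(\boldsymbol w^\intercal\boldsymbol x-b)\}-G(b)$ over one variable. Thus $D$ never decreases from one cycle to the next.

## V. Worked Examples

The numerical values below come from the scalar equation in Appendix A, not from simulation.

### A. Three Equidistant Classes

Take three equiprobable classes at mutual Mahalanobis distance $\Delta$, with $p\ge3$. Every direction of $\mathcal F$ has Fisher ratio $\lambda=\Delta^2/6$.

The first component is exact by Theorem 2, so $t_i=\sqrt{2\lambda}\cos(\varphi+2\pi i/3)$ for some angle $\varphi$. The numbers $s_i=t_i^2$ have fixed sum and sum of squares, and their product is proportional to $\cos^23\varphi$. The derivative of $\sum_iG(\sqrt{s_i})$ with respect to this product is $\kappa/2$ times the second divided difference of $R$ at $s_1,s_2,s_3$. It is positive because $R$ is strictly convex. Hence $\boldsymbol w_1$ is parallel to a class mean.

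After deflation, that class sits at the origin, and Lemma 1 applies with $\epsilon=1/3$. Here $\theta_{1/3}\approx3.753$ and $\tau_{1/3}\approx9.39$. The second component is exact if and only if $\lambda\le\tau_{1/3}$. Beyond that point, its angle $\psi$ to Fisher's plane satisfies

$$\sin^2\psi=\frac{\lambda-\tau_{1/3}}{\lambda(1+\tau_{1/3})}.$$

| $\Delta$ | $\le7.5$ | $8$ | $10$ | $20$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\psi$ | $0^\circ$ | $6.2^\circ$ | $11.8^\circ$ | $16.7^\circ$ | $18.1^\circ$ |

Even in this symmetric configuration, the error grows as the classes move apart.

### B. A Majority Class

Take three affinely independent means with priors $(\frac{1-\epsilon}2,\epsilon,\frac{1-\epsilon}2)$, where $1/2<\epsilon<2/3$. Then $\mathcal M$ is spanned by $\boldsymbol t=\theta_\epsilon(-1,0,1)$ and $\boldsymbol h=(\epsilon,\epsilon-1,\epsilon)$.

The symmetry $(t_1,t_2,t_3)\mapsto-(t_3,t_2,t_1)$ of $F$ fixes $\boldsymbol t$ and reverses $\boldsymbol h$. With Lemma 1, this shows that $\boldsymbol t$ is stationary, with zero mixed second derivative and negative second derivative along its own ray. By (9),

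$$Q(\boldsymbol h)=\epsilon(1-a)(1-2\epsilon)<0 .$$

So $\boldsymbol t$ is a strict local maximizer of $F$. If $p\ge3$ and all Fisher ratios on $\mathcal F$ exceed $\tau_\epsilon$, it corresponds to a local maximizer of $J$ outside $\mathcal F$. The threshold $1/2$ in Theorem 2 is therefore sharp.

### C. A Favorable Case

Theorem 1 describes the worst case, and the mixtures of Theorem 4 contain both strong and weak Fisher directions. Other mixtures can do better. Suppose that the classes are equiprobable and equidistant, and that a Hadamard matrix of order $c$ exists. Appendix A with $\epsilon=0$ shows that any exact direction with all $|m_i|$ equal is a global maximizer. The nonconstant columns of a normalized Hadamard matrix then define a greedy sequence of $c-1$ exact components, at every separation.

## VI. Conclusion

For equiprobable classes with affinely independent means, whitened L1-PCA is guaranteed to return on the order of $1+c/\sqrt{1+\lambda}$ Fisher directions, and no more. The obstruction is a group of classes left near the origin, which the criterion prefers to spread out with noise. An offset removes this obstruction, together with the restriction to balanced classes. The exact constant in (5), the count when all Fisher ratios are comparable, and the case of unequal covariances remain open.

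## Appendix

Put $g_\ell=1/(2\ell)!!$ and $d_\ell=(2\ell)!!/(2\ell+1)!!$. The sequence $d_\ell$ decreases strictly, with $d_1=2/3$ and $d_2=8/15$. We use the standard expansions

$$\frac1{u(s)}=\sum_{\ell\ge0}g_\ell s^\ell,\qquad\frac{R(s)}{u(s)}=\sum_{\ell\ge0}d_\ell g_\ell s^\ell .\tag{12}$$

By (3), the derivative of $G(\sqrt s)$ is $\kappa R(s)/2$. Also $(sR)'=(R+u)/2$.

### A. Proof of Lemma 1

Since $R$ decreases, $G(\sqrt s)$ is strictly concave. For fixed $\|\boldsymbol t\|$, the function $F$ is therefore largest exactly when the $|t_i|$, $i\notin\mathcal I$, share a common value $\theta$. In that case it equals

$$f(\theta)=\frac{\epsilon\kappa+(1-\epsilon)G(\theta)}{\sqrt{1+(1-\epsilon)\theta^2}} .$$

With $s=\theta^2$, formulas (3) and (12) give

$$f'(\theta)=\frac{\kappa(1-\epsilon)\,\theta\,(1-u)}{(1+(1-\epsilon)\theta^2)^{3/2}}\,\big(\omega(s)-\epsilon\big),\qquad\omega=\frac{R-u}{1-u}=\frac{\sum_{\ell\ge1}d_\ell g_\ell s^\ell}{\sum_{\ell\ge1}g_\ell s^\ell}.$$

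The quantity $s\omega'(s)$ is the covariance of $\ell$ and $d_\ell$ under weights proportional to $g_\ell s^\ell$, so it is negative. Moreover, $\omega(0^+)=2/3$ and $\omega(\infty)=0$. Hence $\omega(\theta_\epsilon^2)=\epsilon$ has a unique positive root, and $f$ has the stated shape.

At the root, $\epsilon<R<\sqrt{\pi/2}/\theta_\epsilon$, which gives the upper bound on $\tau_\epsilon$. Finally, $\omega(4)\approx0.535$. So $\epsilon\le1/3$ implies $\theta_\epsilon^2>4$ and $\tau_\epsilon>1$. ∎

### B. Proof of Lemma 2

Write $P=P(S<s_0)$, and note that $u(s_0)=a$.

*1) The case $s_0\ge1$.* For any $s_0$, we have $\mathrm E\{Su(S)\}\ge s_0(a-P)$. Hence (7) gives

$$\frac Pa\ge1-\frac1{s_0(1+1/\tau)}\ge1-\frac1{s_0},$$

which is the second bound of the lemma. Next, $a\tau=\mathrm E\{SR(S)\}\le\sqrt{\pi\tau/2}$, so $1/\tau\ge(2/\pi)e^{-s_0}$. The function $s(1+(2/\pi)e^{-s})$ increases and exceeds $6/5$ at $s=1$. Thus $P/a\ge1/6$ when $s_0\ge1$. From now on, assume $s_0<1$.

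*2) A pointwise inequality.* Define

$$\gamma=1-u,\qquad\beta=s(R-u),\qquad\delta=2s(1-R)-\beta .$$

By (12),

$$\frac\gamma u=\sum_{\ell\ge1}g_\ell s^\ell,\qquad\frac\beta u=\sum_{\ell\ge1}d_\ell g_\ell s^{\ell+1},\qquad\frac\delta u=\sum_{\ell\ge1}\frac{2-3d_{\ell+1}}{2(\ell+1)}\,g_\ell s^{\ell+2}.$$

The sequence $(\ell+1)d_\ell^2$ starts at $8/9$ and decreases, since its successive ratios are $(2\ell+2)(2\ell+4)/(2\ell+3)^2$. Also $2-3d_{\ell+1}\ge2/5$. The Cauchy–Schwarz inequality therefore gives

$$\beta^2\le\tfrac{40}9\,\gamma\,\delta .\tag{13}$$

The function $\beta$ increases, since $\beta'=(R-u+su)/2$. The function $\beta/s^2=\int_0^1z^2e^{-z^2s/2}dz$ decreases. For $s>s_0$ and $z=s_0/s$, we have

$$\beta(s)-\beta(s_0)\le(1-z^2)\beta(s),\qquad(1-z^2)^2\le\tfrac{32}{27}(1-z).$$

Concavity of $\gamma$ gives $(1-z)\gamma(s)\le\gamma(s-s_0)=1-u(s)/a$. Combining these facts with (13), for all $s\ge0$,

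$$\big(\beta(s)-\beta(s_0)\big)_+^2\le\tfrac{1280}{243}\,\big(1-u(s)/a\big)_+\,\delta(s).$$

Now $\mathrm E(a-u(S))_+=\mathrm E(u(S)-a)_+\le(1-a)P$. Taking square roots and expectations, and applying Cauchy–Schwarz again, we obtain

$$\big(\mathrm E\beta(S)-\beta(s_0)\big)_+^2\le\frac{1280}{243}\,\frac Pa\,(1-a)\,\mathrm E\delta(S).\tag{14}$$

*3) Moment estimates.* Put $B=a\tau^2/(1+\tau)$. Conditions (7) give

$$\mathrm E\beta(S)\ge B,\qquad\mathrm E\delta(S)\le2(1-a)\tau-B .$$

Let $\zeta=R(s_0)/a$ and $\nu=1/a-1$. Termwise comparison in (12) shows that

$$\zeta\ge1+s_0/3,\qquad\zeta-1\le s_0\zeta/3,\qquad2\nu\le s_0\zeta .$$

As a function of $u$, the quantity $sR$ has derivative $-(1+R/u)$, which increases with $u$. Jensen's inequality then gives $a\tau\ge s_0R(s_0)$, that is, $\tau\ge s_0\zeta$. Since $\beta(s_0)=as_0(\zeta-1)$, it follows that

$$\frac{\beta(s_0)}B\le\frac13\Big(\frac1\zeta+s_0\Big)\le\frac13\Big(\frac3{3+s_0}+s_0\Big)\le\frac7{12}.$$

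From $2\nu\le\tau$ we get $2(1-a)\tau/B=2\nu(1+1/\tau)\le2\nu+1$. Hence $\mathrm E\delta(S)\le2\nu B$, and

$$\frac{(1-a)\,\mathrm E\delta(S)}{B^2}\le\frac{2\nu}\tau\,\nu\Big(1+\frac1\tau\Big)\le\nu+\frac12\le\sqrt e-\frac12<1.15 .$$

Substituting in (14) gives $(5/12)^2\le(1280/243)(1.15)\,P/a$, and so $P/a>1/35$. ∎

### C. Proof of Lemma 3

A conference matrix $\boldsymbol C$ of order $n$ has zero diagonal, entries $\pm1$ elsewhere, and $\boldsymbol C^\intercal\boldsymbol C=(n-1)\boldsymbol I$. One exists when $n-1$ is an odd prime [15]. A skew-symmetric one exists when $n\ge2$ is a power of two, by the standard doubling

$$\boldsymbol C\mapsto\begin{pmatrix}\boldsymbol C&\boldsymbol C+\boldsymbol I\\ \boldsymbol C-\boldsymbol I&-\boldsymbol C\end{pmatrix}.$$

Stack $\boldsymbol C+\boldsymbol I$, $\boldsymbol C-\boldsymbol I$ and their negatives into a $4n\times n$ matrix $\boldsymbol B$. Its columns sum to zero, and $\boldsymbol B^\intercal\boldsymbol B=4n\boldsymbol I$. If $\boldsymbol B\boldsymbol z$ has entries $\pm1$, then $\|\boldsymbol z\|_2=1$. Subtracting the first two blocks shows that each $z_j\in\{0,\pm1\}$. So $\boldsymbol z$ is a signed coordinate vector and $\boldsymbol B$ is rigid, which proves a).

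For b), appending any block of signs with orthogonal zero-sum columns preserves rigidity. Hadamard matrices of orders $12$ and $20$ exist [15], and doubling gives orders $3n/2$ and $5n/4$. After normalization, $n$ nonconstant columns of either matrix form such a block. Every integer that is at least $20$ is a nonnegative integer combination of $5$ and $6$. These blocks can therefore supply the remaining $N-4n\ge5n$ rows. ∎
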